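\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Av}{Av}

\title{A Lévy--Khintchine theorem for the spectrum\\ of contracted random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

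\begin{document}
\maketitle

\begin{abstract}
We consider real symmetric random tensors of fixed order $p\geq3$ whose independent entries satisfy a Lévy--Khintchine condition, with no moment assumption. We prove that the spectral measure of the matrix contraction converges almost surely, along any deterministic vector whose coordinates converge in law and in second moment.

For i.i.d.\ entries and the all-ones vector, no other limit is possible. Moreover, up to centering, the condition is then necessary if the limit has a finite first moment, or if the entries are nonnegative and tend to zero in probability. We give two applications. The limit theorem of Bonnin and Imbert holds for all heavy-Wigner tensors with parameters $(M_k)$ if and only if the moment problem for $(M_{k+2})_{k\geq0}$ is determinate. For untruncated Lévy tensors, the limit is the expected spectral measure of a Poisson weighted infinite hypertree, which answers a question of these authors.
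\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{General framework}

\paragraph{Contraction.}
Fix $p\geq3$ and put $q=p-1$ and $d_N=\binom{N-1}{q}$. All tensors are real and symmetric, of order $p$ and dimension $N\geq p$. Their entries $T_e$ are indexed by the multisets $e$ of $p$ elements of $[N]$. We call $e$ \emph{proper} if its elements are distinct. For $v\in\R^N$, define the matrix
\[
A_N(v)_{a,b}=\frac1{(p-2)!}\sum_{j_1,\ldots,j_{p-2}}T_{a,b,j_1,\ldots,j_{p-2}}v_{j_1}\cdots v_{j_{p-2}},\qquad A_N=A_N(\mathbf 1).
\]
Then $A_N(v)=\sum_eT_eC_e(v)$, where $C_e(v)$ is symmetric and supported on $e\times e$. For proper $e$, it has zero diagonal and entries $\prod_{j\in e\setminus\{a,b\}}v_j$ for $a\neq b$ in $e$. When $v=\mathbf 1$, this block is the $p\times p$ matrix $C=\mathbf 1\mathbf 1^\intercal-I$, whose eigenvalues are $q$ (once) and $-1$ ($q$ times). We write $\mu_X$ for the empirical spectral distribution of a matrix $X$.

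A sequence of deterministic vectors $v=v^{(N)}$ has \emph{profile} $\pi$ if $\frac1N\sum_i\delta_{v_i}\to\pi$ weakly and $\frac1N\sum_iv_i^2\to m_\pi:=\int x^2\dd\pi<\infty$.

\paragraph{Infinitely divisible laws.}
Let
\[
h(t)=\frac{t^2}{1+t^2},\qquad \tau(t)=\frac{h'(t)}2=\frac{t}{(1+t^2)^2}.
\]
Every finite measure on $\R$ has a unique decomposition $\Lambda=\sigma^2\delta_0+h\,\Pi$, where $\Pi$ is a Lévy measure on $\R\setminus\{0\}$. An infinitely divisible law with Gaussian variance $\sigma^2$ and Lévy measure $\Pi$ is said to have \emph{parameter} $\Lambda$. We use the following classical criterion \cite[Corollary 15.16]{Kal}. The sum of $d_N$ independent copies of $\xi_N$ converges in law to such a distribution if and only if
\begin{equation}\label{eq:classical}
d_Nh(t)\P(\xi_N\in\dd t)\to\Lambda\ \text{ weakly}\qquad\text{and}\qquad d_N\E\tau(\xi_N)\ \text{ converges}.
\end{equation}
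We denote by $\|\cdot\|_\BL$ the bounded Lipschitz norm on functions, and also its dual norm, which metrizes weak convergence of finite measures.

\paragraph{Poisson weighted hypertree.}
Let $\Pi$ be a Lévy measure and $\pi$ a compactly supported probability measure. Starting from a root $o$, give each vertex $a$ a mark $v_a$ of law $\pi$ and a Poisson process of intensity $\Pi$, all independent. Each point $t$ of this process creates a hyperedge $e$ of weight $t_e=t$, made of $a$ and $q$ new vertices. For $\pi=\delta_1$, this is the $p$-PWIT proposed in \cite[Remark 5.1]{BI}. The operator
\[
\cA=\sum_et_eC_e(v)
\]
is almost surely essentially self-adjoint on the finitely supported functions (Lemma \ref{lem:sa}). We write $\mu_\cA$ for its spectral measure at $o$.

\subsection{Main results}

Bonnin and Imbert \cite{BI} call $T$ a \emph{heavy-Wigner tensor} with parameters $(M_k)_{k\geq2}$ if its entries are independent and centered and if, for each $k\geq2$, the quantity $N^{p-1}\E T_e^k$ is bounded, and tends to $M_k$ for proper $e$. As in their proofs, both requirements are understood to be uniform in $e$. Their Theorem 1.7 states that the spectral distribution of $\widetilde A_N=\sqrt{(p-2)!/M_2}\,A_N$ converges in probability to a law described by its moments. We work with the following class, in which no moment needs to exist.

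\begin{definition}
Let $T=T^{(N)}$ have independent entries $T_e$, and put $\Lambda_{N,e}(\dd t)=d_Nh(t)\P(T_e\in\dd t)$. We call $T$ a \emph{Lévy--Khintchine tensor} with parameter $\Lambda$ if
\begin{gather}
\sup_N\max_e\,d_N\big(\E h(T_e)+|\E\tau(T_e)|\big)<\infty,\label{eq:LK1}\\
\max_{e\text{ proper}}\|\Lambda_{N,e}-\Lambda\|_\BL\to0.\label{eq:LK2}
\end{gather}
\end{definition}

By \eqref{eq:classical}, every finite measure $\Lambda$ occurs: take i.i.d.\ copies of a Lévy process at time $1/d_N$.

\paragraph{Convergence of the contraction.}
Let $\mathrm{sc}(s)$ be the centered semicircle law of variance $s\geq 0$, and let $\boxplus$ denote free convolution.

\begin{theorem}\label{thm:main}
Let $T$ be a Lévy--Khintchine tensor with parameter $\Lambda=\sigma^2\delta_0+h\,\Pi$, and let $v$ have profile $\pi$. Then $\mu_{A_N(v)}$ converges weakly almost surely to a probability measure $\nu_{\Lambda,\pi}$ depending only on $p$, $\Lambda$ and $\pi$. If $\pi$ is compactly supported, then
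\begin{equation}\label{eq:limit}
\nu_{\Lambda,\pi}=\mathrm{sc}\big(q\sigma^2m_\pi^{p-2}\big)\boxplus\E\mu_\cA .
\end{equation}
\end{theorem}

This theorem is proved in Section \ref{sec:direct}.

\paragraph{Converse statements.}
We now take $v=\mathbf 1$ and write $\nu_\Lambda=\nu_{\Lambda,\delta_1}$. The main difficulty of the paper is to recover $\Lambda$ from the spectrum without using moments.

\begin{theorem}\label{thm:inj}
Suppose that $\nu_\Lambda=\nu_{\Lambda'}$. Then $\Lambda=\Lambda'$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\int|x|\,\dd\nu_\Lambda<\infty$;
\item[(b)] $\Lambda$ and $\Lambda'$ are supported on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:iff}
Let all the entries $T_e$ be independent copies of a real random variable $\xi_N$. Consider the condition
\begin{quote}
$(S_\Lambda)$: after subtraction of suitable constants, the sum of $d_N$ independent copies of $\xi_N$ converges in law to an infinitely divisible law with parameter $\Lambda$.
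\end{quote}
\begin{enumerate}
\item If $(S_\Lambda)$ holds, then $\mu_{A_N}\to\nu_\Lambda$ weakly almost surely.
\item If $\E\mu_{A_N}$ converges weakly to a probability measure $\nu$, then $\nu=\nu_\Lambda$ for some $\Lambda$.
\item In the setting of the second point, assume that $\int|x|\,\dd\nu<\infty$, or that $\xi_N\geq0$ and $\xi_N\to0$ in probability. Then $(S_\Lambda)$ holds for some $\Lambda$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec:converse}. We do not know whether the extra assumptions in Theorem \ref{thm:inj} and in the third point can be removed, see Remark \ref{rem:open}.

\paragraph{Applications.}
Section \ref{sec:HW} gives the exact range of validity of \cite[Theorem 1.7]{BI}.

\begin{theorem}\label{thm:HW}
Let $(M_k)_{k\geq2}$ be the parameters of a real heavy-Wigner tensor, with $M_2>0$. There is at least one measure $\rho$ on $\R$ such that $\int t^k\dd\rho=M_{k+2}$ for all $k\geq0$. Put $\Lambda_\rho(\dd t)=\rho(\dd t)/(q!\,(1+t^2))$.
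\begin{enumerate}
\item If $\rho$ is unique, then $\mu_{A_N}\to\nu_{\Lambda_\rho}$ weakly almost surely for every heavy-Wigner tensor with these parameters.
\item Otherwise, the laws $\nu_{\Lambda_\rho}$ are pairwise distinct, and each is the limit for some heavy-Wigner tensor with these parameters. There is also such a tensor for which $\mu_{A_N}$ does not converge in probability.
\end{enumerate}
\end{theorem}

Section \ref{sec:levy} treats Lévy tensors without truncation. Theorem \ref{thm:levy} identifies their limit on the $p$-PWIT and computes its tails.

\subsection{Relation to previous works}

\paragraph{Matrix contraction.}
The semicircle law is due to Goulart, Couillet and Comon \cite{GCC} for Gaussian tensors and to Au and Garza-Vargas \cite{AGV} for Wigner tensors, along arbitrary unit vectors. The closest work to ours is \cite{BI}. It treats $v=\mathbf 1$, proves the convergence of the spectral moments, and shows that they determine a law when $M_k=O(a^k)$. Theorem \ref{thm:HW} replaces this growth condition by a necessary and sufficient one. It also shows that the statement of \cite[Theorem 1.7]{BI} needs such a hypothesis.

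\paragraph{Erd\H{o}s--Rényi hypergraph.}
Mukherjee, Pal and Talukdar \cite{MPT} obtained the semicircle law under a Pastur-type condition. Like them, we use Lindeberg's replacement method in the form developed by Chatterjee \cite{Cha}. The local limit and the limiting spectrum of sparse unweighted hypergraphs are found in Adhikari and Parui \cite{AP} and in \cite[Section 4]{BI}.

\paragraph{Heavy-tailed matrices.}
For $p=2$, heavy-Wigner matrices are studied in \cite{Zak,Male}; the link between their parameters and a moment problem appears in \cite[Appendix A]{Male}. Lévy matrices are studied in \cite{BAG,BCC}, and Jung \cite{Jung} proved convergence for Lévy--Khintchine matrices. Our treatment of the limiting operator adapts that of Bordenave, Caputo and Chafaï \cite{BCC}. For necessary conditions for the semicircle law, see \cite{Chin}.

The inverse problem is different for tensors. On an ordinary tree, the signs of the weights can be removed by conjugation, so Theorem \ref{thm:inj}(a) is false for $p=2$. For $p\geq3$, a large entry $t$ creates eigenvalues near $qt$ and near $-t$. The contributions of different scales may therefore cancel in $\nu_\Lambda-\nu_{\Lambda'}$, and this is what we must exclude.

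\section{Contracted Lévy--Khintchine tensor}\label{sec:direct}

We first compare two tensors entry by entry. We then construct the limiting operator and prove Theorem \ref{thm:main}. The letter $K$ denotes constants independent of $N$, and all statements also hold along subsequences. We use the following bounds on the Lévy distance \cite[Appendix A]{BS}:
\begin{equation}\label{eq:rank}
d_L(\mu_X,\mu_Y)\leq\frac{\operatorname{rank}(X-Y)}N,\qquad d_L(\mu_X,\mu_Y)^3\leq\frac{\|X-Y\|_\HS^2}N.
\end{equation}
Adding the same constant to all the entries of $T$ changes $A_N(v)$ by a matrix of rank at most one, so it does not affect the limit. We also put
\[
\kappa_\Lambda(R)=\int\frac{1+t^2}{R^2+t^2}\,\Lambda(\dd t)=\frac{\sigma^2}{R^2}+\int h(t/R)\,\Pi(\dd t),
\]
which decreases to $0$ as $R\to\infty$. Note that $\kappa_{\Lambda_{N,e}}(R)=d_N\E h(T_e/R)$.

\subsection{Concentration and replacement}

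Let $\cR$ be the span of the constants and of the functions $x\mapsto(z-x)^{-1}$, $z\notin\R$. For $f\in\cR$ and a real symmetric matrix $X$, set
\[
\phi_{X,e}(t)=\Tr f(X+tC_e(v))-\Tr f(X).
\]
The resolvent identity and the bound $|\Tr Y|\leq\operatorname{rank}(Y)\|Y\|$ give
\begin{equation}\label{eq:phi0}
|\phi_{X,e}(t)|\leq K_f\min(|t|\,\|C_e(v)\|,1).
\end{equation}
For $f(x)=(z-x)^{-1}$ and $k\geq1$, the $k$-th derivative of $\phi_{X,e}$ is $k!\Tr[Q(C_e(v)Q)^k]$, where $Q=(z-X-tC_e(v))^{-1}$. Hence, if $\|v\|_\infty$ is bounded, the same two tools give
\begin{equation}\label{eq:phik}
\|\phi_{X,e}^{(k)}\|_\infty\leq K_f,\qquad\|\phi_{X,e}^{(k)}-\phi_{Y,e}^{(k)}\|_\infty\leq K_f\|X-Y\|\qquad(0\leq k\leq3).
\end{equation}
For a function $\phi$ vanishing at $0$, define
\[
\widehat\phi(t)=\frac{\phi(t)-\phi'(0)\tau(t)}{h(t)}.
\]
Here and below, quotients by $h$ are extended by continuity at $0$. Taylor's formula gives $\|\widehat\phi\|_\BL\leq K\max_{k\leq3}\|\phi^{(k)}\|_\infty$.

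\begin{lemma}\label{lem:conc}
Assume \eqref{eq:LK1} and $\|v\|_2^2=O(N)$. If $\E\mu_{A_N(v)}$ converges weakly to a probability measure, then $\mu_{A_N(v)}$ converges to it almost surely.
\end{lemma}

\begin{proof}
Reveal the entries one at a time and consider the Doob martingale of $\Tr f(A_N(v))$, for $f\in\cR$. By \eqref{eq:phi0}, the increment at $e$ is bounded by $2K_f$, and its conditional variance is at most $K(1+\|C_e(v)\|^2)\E h(T_e)$. Since
\[
\sum_e\|C_e(v)\|_\HS^2\leq N^2\|v\|_2^{2(p-2)}=O(N^p),
\]
these variances have sum $O(N)$. By Freedman's inequality \cite{Fre}, a deviation $\delta N$ from the mean has probability at most $4e^{-c_\delta N}$, with $c_\delta>0$. We conclude by the Borel--Cantelli lemma, applied to the Stieltjes transform at a countable dense set of points.
\end{proof}

We write $\Av_e$ for the average over proper $e$.

\begin{lemma}\label{lem:swap}
Let $T$ and $T'$ satisfy \eqref{eq:LK1}, let $\|v\|_\infty$ be bounded, and fix $c\in\R$. There are random real symmetric matrices $X_e$ such that, for every $f\in\cR$ and with $\phi_e=\phi_{X_e,e}$,
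\begin{equation}\label{eq:swap}
\E\int f\,\dd(\mu_{A_N(v)}-\mu_{A'_N(v)})=\frac1p\Av_e\E\Big[c\,\phi_e'(0)+\int\widehat\phi_e\,\dd(\Lambda_{N,e}-\Lambda'_{N,e})\Big]+o(1).
\end{equation}
Let $X_e^0$ be $X_e$ with the rows and columns in $e$ set to zero, let $r_e=\|X_e-X_e^0\|_\HS$, and let $s_e$ be the norm of the $e\times e$ block of $X_e$. For fixed $R>0$, uniformly in proper $e$,
\begin{equation}\label{eq:rows}
\E\min\Big(\frac{r_e^2}{R^2},1\Big)\leq K\max_{e'\text{ proper}}\kappa_{\Lambda_{N,e'}+\Lambda'_{N,e'}}(R)+o(1),\qquad\E\min(s_e,1)=o(1).
\end{equation}
Here $K$ depends only on $p$ and on the bound on $\|v\|_\infty$.
\end{lemma}

\begin{proof}
Take $T$ and $T'$ independent. Add to $T'_e$ the constant
\[
a_e=\E\tau(T_e)-\E\tau(T'_e)-c/d_N=O(1/d_N).
\]
Each entry of $A'_N(v)$ changes by $O(1/N)$, which is negligible by \eqref{eq:rank}. If $\|g\|_\BL\leq1$, then $|(gh)(t+a)-(gh)(t)|\leq K|a|(\sqrt{h(t)}+|a|)$. Thus $\Lambda'_{N,e}$ changes by $O(d_N^{-1/2})$ in the norm $\|\cdot\|_\BL$. Since $|\tau'-1|\leq Kh$, after this shift we have
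\[
\E\tau(T_e)-\E\tau(T'_e)=c/d_N+O(d_N^{-2}).
\]
Order all the multisets and let $X_e=\sum_{e'<e}T_{e'}C_{e'}(v)+\sum_{e'>e}T'_{e'}C_{e'}(v)$. Then
\[
\Tr f(A_N(v))-\Tr f(A'_N(v))=\sum_e\big(\phi_e(T_e)-\phi_e(T'_e)\big).
\]
The matrix $X_e$ is independent of $(T_e,T'_e)$, and $\phi_e=\phi_e'(0)\tau+\widehat\phi_eh$. So the term of index $e$ has expectation $d_N^{-1}$ times the expectation of the bracket in \eqref{eq:swap}, up to $O(d_N^{-2})$. There are $Nd_N/p$ proper multisets and $O(d_N)$ other ones. This proves \eqref{eq:swap}.

Let $\zeta_{e'}$ be the coefficient of $C_{e'}(v)$ in $X_e$. The quantity $r_e$ only involves the $e'$ which meet $e$. At most $pd_N$ of them are proper, and $O(N^{p-2})$ are not. We have
\[
\P(|\zeta_{e'}|>R)+R^{-2}\E\big[\zeta_{e'}^2\mathbf 1_{|\zeta_{e'}|\leq R}\big]\leq2\E h(\zeta_{e'}/R).
\]
The truncated variables have means $O(1/d_N)$, because $|t\mathbf 1_{|t|\leq R}-\tau(t)|\leq K_Rh(t)$. The entries of the truncated matrix therefore have means $O(1/N)$. A union bound and a second moment computation give
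\[
\E\min(r_e^2/R^2,1)\leq K\sum_{e'\cap e\neq\emptyset}\E h(\zeta_{e'}/R)+O(1/N),
\]
which yields the first bound in \eqref{eq:rows}. The second follows in the same way, since the $e\times e$ block involves only $O(N^{p-2})$ variables.
\end{proof}

\subsection{The limiting operator}

\begin{lemma}\label{lem:sa}
If $\pi$ is compactly supported, then $\cA$ is almost surely well defined and essentially self-adjoint on the finitely supported functions.
\end{lemma}

\begin{proof}
Order the Poisson points at a vertex $a$ so that $|t_1|\geq|t_2|\geq\cdots$, completing the list with zeros if it is finite. The variable $Y=\sum_k\min(t_k^2,1)$ satisfies $\E e^Y<\infty$. Hence $\sum_kt_k^2<\infty$ and $\cA\delta_a\in\ell^2$.

Let $n_a$ be the least $n\geq0$ such that $\sum_{k>n}t_k^2\leq\beta$, where $\beta\geq1+2\int_{|t|\leq1}t^2\dd\Pi$. If $n_a>n\geq1$, then either $Y\geq\sqrt n$ or $\sum_kt_k^2\mathbf 1_{|t_k|\leq n^{-1/4}}>\beta$. Chernoff's bound with exponent $\sqrt n$ shows that the second event has probability at most $e^{-\sqrt n}$. Thus $\E n_a<\infty$. By dominated convergence, we can choose $\beta$ so large that $q\E n_a<1$.

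Write $\cA=\cA'+\cA''$, where $\cA'$ keeps the first $n_a$ hyperedges created by each vertex $a$. These hyperedges form subcritical Galton--Watson clusters. So $\cA'$ is a direct sum of finite symmetric matrices, and is essentially self-adjoint. Since the marks are bounded, the Cauchy--Schwarz inequality gives
\[
|\langle\psi,\cA''\psi\rangle|\leq K\sqrt\beta\sum_a\Big(|\psi(a)|^2+\sum_{b\text{ child of }a}|\psi(b)|^2\Big)\leq2K\sqrt\beta\,\|\psi\|^2.
\]
A bounded symmetric perturbation preserves essential self-adjointness.
\end{proof}

We say that a weighted and marked hypergraph converges \emph{locally} if every ball of fixed radius around a uniform vertex converges in law, together with its weights and marks. Recall also that convergence of self-adjoint operators on a common core implies strong resolvent convergence \cite[Theorem VIII.25]{RS}, and hence weak convergence of the spectral measures at a fixed vector.

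\begin{lemma}\label{lem:local}
Let the $S_e$, for $e$ proper, be i.i.d., and assume that $d_N\P(S_e\in\cdot\,,S_e\neq0)$ converges weakly to a finite Lévy measure $\Pi$. Let $v$ have profile $\pi$, with $\|v\|_\infty$ bounded. Then the hypergraph $\{e:S_e\neq0\}$, with weights $S_e$ and marks $v_a$, converges locally to the hypertree associated with $(\Pi,\pi)$. Moreover, the spectral distribution of $\sum_eS_eC_e(v)$ converges almost surely to $\E\mu_\cA$.
\end{lemma}

\begin{proof}
Explore the hypergraph from the root, and suppose that a bounded number of vertices have been found. At the current vertex, $O(N^{p-2})$ unexamined hyperedges contain another known vertex, and with probability $1-O(1/N)$ none is present. The other $d_N(1+o(1))$ hyperedges produce, in the limit, a Poisson process of weights with intensity $\Pi$. Their new vertices are uniformly chosen. They are therefore distinct with high probability, and their marks are asymptotically i.i.d.\ with law $\pi$. The limiting balls are finite, so local convergence follows.

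Use a Skorokhod coupling and label the vertices as in the hypertree. The matrices then converge to $\cA$ on every $\delta_a$. By Lemma \ref{lem:sa}, the spectral measures at the root converge. Taking expectations and using Lemma \ref{lem:conc} gives the last claim.
\end{proof}

\subsection{Convergence of the spectral measure}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:conc}, it is enough to prove the convergence of $\E\mu_{A_N(v)}$. For compactly supported $\pi$, we define $\nu_{\Lambda,\pi}$ by \eqref{eq:limit}.

\emph{Step 1: a model with $\Pi$ finite and $\|v\|_\infty$ bounded.}
For proper $e$ and large $N$, let $S_e$ have law $(1-\Pi(\R)/d_N)\delta_0+\Pi/d_N$, and put $S_e=0$ otherwise. Let $W$ be an independent Gaussian orthogonal tensor: its entries are independent and centered, and the variance of $W_{i_1,\ldots,i_p}$ is the order of the stabilizer of $(i_1,\ldots,i_p)$ in $\mathfrak S_p$. Then $S+\sigma W/\sqrt{d_N}$ is a Lévy--Khintchine tensor with parameter $\Lambda$.

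The law of $W$ is orthogonally invariant, and $(W_{a,b,1,\ldots,1})_{a,b\geq2}$ is a GOE matrix with off-diagonal variance $(p-2)!$. Up to a matrix of rank at most two, the contraction of $\sigma W/\sqrt{d_N}$ is thus a GOE matrix independent of $S$, with off-diagonal variance
\[
\frac{\sigma^2\|v\|_2^{2(p-2)}}{(p-2)!\,d_N}=\frac{q\sigma^2m_\pi^{p-2}+o(1)}N.
\]
By Pastur's theorem \cite{Pas}, adding an independent GOE matrix of variance $(s+o(1))/N$ turns a limiting spectral law $\mu$ into $\mathrm{sc}(s)\boxplus\mu$. With Lemma \ref{lem:local}, this proves the theorem for this model.

\emph{Step 2: any tensor, with $\|v\|_\infty$ bounded.}
Let $\Lambda_\delta$ be $\Lambda$ with the set $\{0<|t|\leq\delta\}$ removed. We compare $T$ with the model of Step 1 for $\Lambda_\delta$. By \eqref{eq:swap} with $c=0$, \eqref{eq:phik} and \eqref{eq:LK2}, for $f\in\cR$,
\[
\limsup_N\Big|\E\int f\dd\mu_{A_N(v)}-\int f\dd\nu_{\Lambda_\delta,\pi}\Big|\leq K_f\,\Lambda(\{0<|t|\leq\delta\}).
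\]
The right side tends to $0$ with $\delta$. Let $\cA_\delta$ be obtained from $\cA$ by deleting the hyperedges with $|t_e|\leq\delta$. The component of the root is then the hypertree associated with $\Lambda_\delta$, and $\cA_\delta\to\cA$ on finitely supported functions. Hence $\E\mu_{\cA_\delta}\to\E\mu_\cA$. Free convolution is weakly continuous \cite{BV}, so $\nu_{\Lambda_\delta,\pi}\to\nu_{\Lambda,\pi}$. This completes the step.

\emph{Step 3: any vector with a profile.}
Let $v^L$ be obtained by projecting each coordinate of $v$ on $[-L,L]$, and let $\pi_L$ be its profile. Fix $R>0$. The expected number of entries with $|T_e|>R$ is at most $N(2\kappa_\Lambda(R)/p+o(1))$, and each contributes rank at most $p$. After we delete them, both contracted matrices have entries of mean $O(1/N)$, since $\|v\|_1=O(N)$. Each entry of their difference has variance at most
\[
K_Rd_N^{-1}\big\|v^{\otimes(p-2)}-(v^L)^{\otimes(p-2)}\big\|_2^2\leq K'_RN^{-2}\|v-v^L\|_2^2 .
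\]
By \eqref{eq:rank},
\[
\limsup_N\E\,d_L\big(\mu_{A_N(v)},\mu_{A_N(v^L)}\big)\leq4\kappa_\Lambda(R)+\Big(K'_R\int(|x|-L)_+^2\dd\pi\Big)^{1/3}.
\]
Let $L\to\infty$ and then $R\to\infty$. By Step 2, the measures $\nu_{\Lambda,\pi_L}$ form a Cauchy family for the complete metric $d_L$, and $\mu_{A_N(v)}$ converges in probability to their limit. If $\pi$ is compactly supported, then $\pi_L=\pi$ for large $L$, so this limit is \eqref{eq:limit}.
\end{proof}

\section{Recovering the parameter from the spectrum}\label{sec:converse}

In this section $v=\mathbf 1$. We first linearize the map $\Lambda\mapsto\nu_\Lambda$ at zero. We then show that an equality $\nu_\Lambda=\nu_{\Lambda'}$ forces an approximate functional equation, from which we deduce Theorems \ref{thm:inj} and \ref{thm:iff}.

\subsection{Small parameters}

\begin{lemma}\label{lem:lin}
Let $T$ have i.i.d.\ entries satisfying \eqref{eq:LK1}, and write $\Lambda_N=\Lambda_{N,e}$. For $f\in\cR$ with $f(0)=0$,
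\[
\Big|\E\int f\dd\mu_{A_N}-\int\frac{f(qt)+qf(-t)}{p\,h(t)}\Lambda_N(\dd t)\Big|\leq K_f\Lambda_N(\R)^{3/2}+o(1),
\]
where $K_f$ depends only on $f$ and $p$. The same bound, without the term $o(1)$, holds for $\nu_\Lambda$ and $\Lambda$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:swap} with $T'=0$ and $c=0$. We have $\phi_{X_e^0,e}(t)=f(qt)+qf(-t)$, whose derivative vanishes at $0$. By \eqref{eq:phik}, replacing $X_e$ by $X_e^0$ changes $\widehat\phi_e$ by at most $K_f\min(r_e,1)$. By \eqref{eq:rows} with $R=1$, the expectation of $\min(r_e,1)$ is at most $K\Lambda_N(\R)^{1/2}+o(1)$. The last claim follows from Theorem \ref{thm:main} by letting $N\to\infty$.
\end{proof}

Note that $h\in\cR$ and that, for $f=h$, the integrand in Lemma \ref{lem:lin} lies between $1$ and $q$.

\begin{corollary}\label{cor:moment}
We have $\int|x|\,\dd\nu_\Lambda<\infty$ if and only if $\int|t|\,\dd\Lambda<\infty$.
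\end{corollary}

\begin{proof}
If $T$ has parameter $\Lambda$, then the parameter of $T/s$ has mass $\kappa_\Lambda(s)$. Hence, for large $s$,
\[
\tfrac12\kappa_\Lambda(s)\leq\int h(x/s)\,\nu_\Lambda(\dd x)\leq2q\,\kappa_\Lambda(s).
\]
Integrate in $s$, and use that $\int_{s_0}^\infty h(x/s)\,\dd s$ is comparable to $\min(x^2,|x|)$.
\end{proof}

\subsection{An approximate functional equation}\label{sec:equation}

Suppose that $\nu_\Lambda=\nu_{\Lambda'}$ and that $D=\Lambda-\Lambda'$ is not zero. For $c\in\R$ and $w\notin\R$, put
\[
g_c(w)=\frac c{w^2}+\int\Big(\frac1{w-t}-\frac1w-\frac{\tau(t)}{w^2}\Big)\frac{D(\dd t)}{h(t)}.
\]
This function is holomorphic, and $g_c(\bar w)=\overline{g_c(w)}$. It is not identically zero. Otherwise, Stieltjes inversion would show that $D$ is carried by $\{0\}$, and then $g_c(w)=cw^{-2}+D(\{0\})w^{-3}$ would give $D=0$. Splitting the integral at $|t|=1/2$, we find
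\begin{equation}\label{eq:crude}
|\im w|\,|g_c(w)|\leq K_D(1+|c|)\qquad(|w|\geq1).
\end{equation}
For $y\geq1$, define
\[
B_c(y)=\sup_{|\im w|\geq y}|\im w|\,|g_c(w)|,\qquad\varepsilon(y)=\kappa_{\Lambda+\Lambda'}(\sqrt y).
\]
Both functions are positive, finite and nonincreasing, and $\varepsilon(y)\to0$ as $y\to\infty$.

\begin{proposition}\label{prop:eq}
There is a constant $K$, depending only on $p$, such that for all $c\in\R$ and all $z$ with $y=|\im z|\geq8q$,
\begin{equation}\label{eq:E1}
y\,\big|q^{-1}g_c(z/q)-q\,g_c(-z)\big|\leq K\varepsilon(y)B_c\Big(\frac y{2q}\Big).
\end{equation}
Moreover, for each $c$ and all sufficiently large $y$,
\begin{equation}\label{eq:E2}
B_c(y/q)\leq\big(q+K\varepsilon(y)\big)B_c(y).
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $c$ and take $\im z=y\geq8q$. Let $F$ be a primitive of $g$ on each half-plane. Apply Lemma \ref{lem:swap} to tensors with parameters $\Lambda$ and $\Lambda'$, with $f(x)=(z-x)^{-1}$.

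\emph{Step 1: reduction to $p\times p$ matrices.}
Fix a proper $e$ and write $X=X_e$. By Schur's formula, the $e\times e$ block of $(z-X)^{-1}$ is $(z-\Sigma(z))^{-1}$, where
\[
\Sigma(z)=X_{ee}+X_{ee^c}(z-X_{e^ce^c})^{-1}X_{e^ce},\qquad\im\Sigma(z)\leq0,\qquad\|\Sigma(z)\|\leq s_e+\frac{r_e^2}{\im z}.
\]
Let $w_1(z),\ldots,w_p(z)$ be the eigenvalues of $C^{-1}(z-\Sigma(z))$. Then
\begin{equation}\label{eq:det}
\frac{\det(z-X-tC_e(\mathbf 1))}{\det(z-X)}=\prod_{j=1}^p\Big(1-\frac t{w_j(z)}\Big).
\end{equation}
A unit eigenvector $u$ for $w_j$ satisfies $\langle u,Cu\rangle\im w_j\geq\im z$, and $\langle u,Cu\rangle\in[-1,q]$. The same holds with $\lambda\Sigma$ in place of $\Sigma$, for $0\leq\lambda\leq1$, so no eigenvalue crosses the real axis as $\lambda$ varies. We can therefore number the eigenvalues so that
\begin{equation}\label{eq:halfplanes}
\im w_1(z)\geq\frac{\im z}q,\qquad\im w_j(z)\leq-\im z\quad(j\geq2).
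\end{equation}
This is valid on the whole upper half-plane, where $w_1$ and $\sum_{j\geq2}F(w_j)$ are consequently holomorphic. Put
\[
\Gamma_e^+=\partial_zF(w_1(z)),\qquad\Gamma_e^-=\partial_z\sum_{j\geq2}F(w_j(z)).
\]
Outside a discrete set of $z$, the logarithmic derivative of \eqref{eq:det} is
\[
\phi_e(t)=\sum_jw_j'(z)\Big(\frac1{w_j-t}-\frac1{w_j}\Big).
\]
Thus $c\,\phi_e'(0)+\int\widehat\phi_e\dd D=\Gamma_e^++\Gamma_e^-$, and this identity extends to every $z$ by continuity. Since $\nu_\Lambda=\nu_{\Lambda'}$, equation \eqref{eq:swap} gives
\begin{equation}\label{eq:zero}
\Av_e\E\big[\Gamma_e^++\Gamma_e^-\big]\to0\qquad(N\to\infty).
\end{equation}

\emph{Step 2: bounds valid for every matrix.}
We claim that
\begin{equation}\label{eq:always}
y|\Gamma_e^+|\leq B(y/q),\qquad y|\Gamma_e^-|\leq KB(3y/4).
\end{equation}
The first bound follows from the Schwarz--Pick inequality $|w_1'(z)|\leq\im w_1(z)/y$.

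For the second, we use a multivalued Schwarz lemma, in the spirit of \cite{NR}. Let $|\zeta-z|\leq y/4$ and $w=w_k(\zeta)$ with $k\geq2$. The function $\prod_{j\geq2}(w_j-w)/(w_j-\bar w)$ is holomorphic on the upper half-plane, is bounded by $1$, and vanishes at $\zeta$. Its modulus at $z$ is therefore at most $|z-\zeta|/|z-\bar\zeta|\leq1/7$. Hence $w$ lies in one of $q$ hyperbolic discs, centered at the $w_j(z)$, whose radius depends only on $q$.

Follow the eigenvalues continuously along $[z,\zeta]$. Each stays in one connected component of the union of these discs, so it moves by a hyperbolic distance at most $K$. The set $\{\im w\leq-3y/4\}$ is hyperbolically convex, and $F$ is $B(3y/4)$-Lipschitz on it for the hyperbolic metric. So $\sum_{j\geq2}F(w_j)$ varies by at most $KB(3y/4)$ on the disc $|\zeta-z|\leq y/4$. Cauchy's estimate proves \eqref{eq:always}.

\emph{Step 3: proof of \eqref{eq:E1}.}
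Let $\eta_e=s_e+2r_e^2/y$. By \eqref{eq:rows} with $R=\sqrt y$,
\begin{equation}\label{eq:eta}
\limsup_N\Av_e\E\min(\eta_e,1)\leq K\varepsilon(y).
\end{equation}
Suppose that $\eta_e\leq1$ and $|\zeta-z|\leq y/4$. The matrix $\zeta C^{-1}$ is normal, with eigenvalues $\zeta/q$ and $-\zeta$, and $\|C^{-1}\Sigma(\zeta)\|\leq\eta_e$. The Bauer--Fike theorem and \eqref{eq:halfplanes} give
\begin{equation}\label{eq:BF}
|w_1(\zeta)-\zeta/q|\leq\eta_e,\qquad|w_j(\zeta)+\zeta|\leq\eta_e\quad(j\geq2).
\end{equation}
Cauchy's estimate, applied to $\sum_jF(w_j(\zeta))-F(\zeta/q)-qF(-\zeta)$, yields
\[
y\big|\Gamma_e^++\Gamma_e^--q^{-1}g(z/q)+q\,g(-z)\big|\leq K\min(\eta_e,1)B\Big(\frac y{2q}\Big).
\]
By \eqref{eq:always}, this also holds when $\eta_e>1$. Averaging and using \eqref{eq:zero} and \eqref{eq:eta}, we obtain \eqref{eq:E1}.

\emph{Step 4: proof of \eqref{eq:E2}.}
The error in \eqref{eq:E1} involves a larger domain than the main terms, so we must first exclude a fast decay of $B$. For $s\geq1$, let $U(s)=\sup_{\im w\geq s}|g(w)|$. By the Phragmén--Lindelöf principle, this is also the supremum on the line $\im w=s$. By the three lines theorem, $\log U$ is convex. Hence $U(s-1)/U(s)\leq U(1)/U(2)$ for $s\geq2$.

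If $\eta_e\leq1$, we use \eqref{eq:halfplanes}, \eqref{eq:BF} and Cauchy's estimate on the smaller disc $|\zeta-z|\leq1$. This gives $|\Gamma_e^+-q^{-1}g(z/q)|\leq\eta_eU(y/q-1)$. If $\eta_e>1$, we use \eqref{eq:always}. In both cases,
\[
y\big|\Gamma_e^+-q^{-1}g(z/q)\big|\leq K_g\min(\eta_e,1)B(y/q),
\]
where $K_g$ does not depend on $z$. With \eqref{eq:zero}, \eqref{eq:always} and \eqref{eq:eta}, we get
\[
\frac yq\,|g(z/q)|\leq KK_g\,\varepsilon(y)B(y/q)+KB(3y/4).
\]
The right side is nonincreasing in $y$, so it also bounds $B(y/q)$. For large $y$, it follows that $B(y/q)\leq2KB(3y/4)$. Since $3q/4>1$, a bounded number of iterations gives $B(y/(2q))\leq K'B(y)$ for large $y$. Finally, taking suprema in \eqref{eq:E1} gives
\[
B(y/q)\leq qB(y)+K\varepsilon(y)B\Big(\frac y{2q}\Big),
\]
and \eqref{eq:E2} follows.
\end{proof}

\subsection{Injectivity}

We keep the notation of Section \ref{sec:equation} and derive a contradiction from $D\neq0$.

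\begin{proof}[Proof of Theorem \ref{thm:inj}(a)]
By Corollary \ref{cor:moment}, $\Lambda$ and $\Lambda'$ have finite first moments. Since
\[
\frac{1+t^2}{y+t^2}\leq\frac1y+\frac{|t|}{2\sqrt y},
\]
we have $\sum_k\varepsilon(q^k)<\infty$. Iterating \eqref{eq:E2} gives $\liminf_kq^kB_c(q^k)>0$ for every $c$.

Now choose $c=\int(\tau(t)-t)h(t)^{-1}D(\dd t)$. Then
\[
g_c(w)=\int\frac{1+t^2}{w^2(w-t)}D(\dd t).
\]
Using $|t/(w(w-t))|=|(w-t)^{-1}-w^{-1}|\leq2/|\im w|$, we find
\[
yB_c(y)\leq\int(1+t^2)\min\Big(\frac1y,\frac2{|t|}\Big)|D|(\dd t).
\]
This tends to $0$ by dominated convergence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inj}(b)]
Here $g_c$ is holomorphic on $\C\setminus[0,\infty)$, and constants may depend on $\Lambda$ and $\Lambda'$. Since $g_c-g_{c'}=(c-c')w^{-2}$,
\[
|B_c(y)-B_{c'}(y)|\leq\frac{|c-c'|}y\leq B_c(y)+B_{c'}(y).
\]
Therefore $b(y)=\min_cB_c(y)$ is attained at some $c(y)$, and
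\begin{equation}\label{eq:dyadic}
|c(y)-c(y')|\leq4y\,b(y)\qquad(1\leq y\leq y'\leq2y).
\end{equation}

\emph{Step 1: the function $y^{3/2}b(y)$ is unbounded.}
Otherwise, \eqref{eq:dyadic} shows that $c(y)=c+O(y^{-1/2})$ for some $c$, and so $B_c(y)=O(y^{-3/2})$. But \eqref{eq:E2} gives $B_c(q^k)\geq q^{-k(1+o(1))}$.

\emph{Step 2: rescaling.}
By Step 1, we can choose $y_n\to\infty$ such that $\beta_n=y_n^{3/2}b(y_n)\to\infty$ and $y^{3/2}b(y)\leq2\beta_n$ on $[1,y_n]$. Let $c_n=c(y_n)$. Summing \eqref{eq:dyadic} over dyadic scales gives $|c(y)-c_n|\leq K\beta_ny^{-1/2}$ on $[1,y_n]$. Hence
\begin{equation}\label{eq:peak}
|c_n|\leq K\beta_n,\qquad B_{c_n}(y)\leq K\beta_ny^{-3/2}\quad(1\leq y\leq y_n).
\end{equation}
Set $G_n(w)=y_ng_{c_n}(y_nw)/b(y_n)$. Then
\begin{equation}\label{eq:Gn}
|G_n(w)|\leq K\big(|\im w|^{-1}+|\im w|^{-5/2}\big)\qquad(|w|\geq1/y_n).
\end{equation}
Indeed, this follows from the definition of $b$ if $|\im w|\geq1$, from \eqref{eq:peak} if $1/y_n\leq|\im w|\leq1$, and from \eqref{eq:crude} and the bound on $c_n$ otherwise. Also, \eqref{eq:E1} and \eqref{eq:peak} give
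\begin{equation}\label{eq:approx}
\sup_{|\im z|\geq1}|\im z|\,\big|q^{-1}G_n(z/q)-q\,G_n(-z)\big|\leq K\varepsilon(y_n)\to0.
\end{equation}

\emph{Step 3: the limit function.}
Let $x\geq2/y_n$. On the circle $|w+x|=x/2$ we have $|(w+x)^2-x^2/4|=x|\im w|$. Apply the maximum principle to $((w+x)^2-x^2/4)^3G_n(w)$, which is holomorphic on the closed disc. With \eqref{eq:Gn}, we obtain
\begin{equation}\label{eq:left}
|G_n(w)|\leq K(x^{-1}+x^{-5/2})\qquad(|w+x|\leq x/4).
\end{equation}
Thus $(G_n)$ is locally bounded on $\C\setminus[0,\infty)$. Along a subsequence, it converges locally uniformly to some $G$.

By \eqref{eq:approx} and analytic continuation, $G(z/q)=q^2G(-z)$ for $z\notin\R$. The right side is holomorphic across $(0,\infty)$, so $G$ extends to $\C\setminus\{0\}$. Its Laurent coefficients satisfy $a_kq^{-k}=(-1)^kq^2a_k$. As $q\geq2$, this forces $G(w)=\gamma w^{-2}$, and $\gamma$ is real by conjugation symmetry.

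\emph{Step 4: conclusion.}
The function $H_n=G_n-\gamma w^{-2}$ is obtained from $G_n$ by changing the real constant $c_n$. By the minimality in the definition of $b(y_n)$,
\[
\omega_n:=\sup_{|\im w|\geq1}|\im w|\,|H_n(w)|\geq1.
\]
The estimate \eqref{eq:approx} also holds for $H_n$, because $w^{-2}$ solves the equation exactly. It shows that the supremum over $|\im w|\geq q$ is at most $\omega_n/q+o(1)$.

On the strips $1\leq|\im w|\leq q$, we claim that $H_n\to0$ uniformly. On compact subsets, this is Step 3. Far to the left, \eqref{eq:left} gives $|H_n(w)|\leq K/|\operatorname{Re}w|$, even for $|\im w|\leq q^2$. Far to the right, we use this bound and the relation $H_n(w)=q^2H_n(-qw)+o(1)$ given by \eqref{eq:approx}. This proves the claim. Hence $\omega_n\leq\omega_n/q+o(1)$, which contradicts $1\leq\omega_n<\infty$.
\end{proof}

\subsection{Necessity of the Lévy--Khintchine condition}

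\begin{proof}[Proof of Theorem \ref{thm:iff}]
Under $(S_\Lambda)$, criterion \eqref{eq:classical} shows that $T$ becomes a Lévy--Khintchine tensor with parameter $\Lambda$ when a common constant is subtracted from its entries. The first point follows from Theorem \ref{thm:main}.

Assume now that $\E\mu_{A_N}\to\nu$. For $s\geq1$, let
\[
\delta_N(s)=d_N\min_{\gamma\in\R}\E h\Big(\frac{\xi_N-\gamma}s\Big).
\]
The expectation is smaller than $1$ and tends to $1$ as $|\gamma|\to\infty$. So the minimum is attained at some $\gamma_N(s)$, and $\E\tau((\xi_N-\gamma_N(s))/s)=0$. The function $\delta_N$ is nonincreasing and tends to $0$, while $s^2\delta_N(s)$ is nondecreasing. In particular, $\delta_N$ is continuous.

We claim that for every small $\delta>0$ there is $s$ such that $\sup_N\delta_N(s)\leq\delta$. If not, there are $s_N\to\infty$, along a subsequence, with $\delta_N(s_N)=\delta$. Apply Lemma \ref{lem:lin} with $f=h$ to the entries $(T_e-\gamma_N(s_N))/s_N$. Along this subsequence,
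\[
\liminf_N\E\int h(x/s_N)\,\mu_{A_N}(\dd x)\geq\delta-K_h\delta^{3/2}>0.
\]
This contradicts the tightness of $(\E\mu_{A_N})$, and proves the claim.

Put $\gamma_N=\gamma_N(1)$ and $\Lambda_N(\dd t)=d_Nh(t)\P(\xi_N-\gamma_N\in\dd t)$. With $s$ as in the claim, $\Lambda_N(\R)\leq s^2\delta$. For large $N$, the events $|\xi_N-\gamma_N|\leq1$ and $|\xi_N-\gamma_N(s)|\leq s$ both have probability greater than $1/2$. Hence $|\gamma_N-\gamma_N(s)|\leq s+1$, and
\[
\Lambda_N(\{|t|>2s+1\})\leq d_N\P(|\xi_N-\gamma_N(s)|>s)\leq2\delta.
\]
So $(\Lambda_N)$ is bounded and tight. By Theorem \ref{thm:main}, each of its limit points $\Lambda$ satisfies $\nu_\Lambda=\nu$. This is the second point.

If $\xi_N\geq0$ and $\xi_N\to0$ in probability, then $\gamma_N\to0$, and all the limit points are supported on $[0,\infty)$. Under either assumption of the third point, Theorem \ref{thm:inj} thus shows that there is only one limit point. Criterion \eqref{eq:classical}, applied to $\xi_N-\gamma_N$, gives $(S_\Lambda)$.
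\end{proof}

\section{Application 1: heavy-Wigner tensor}\label{sec:HW}

\begin{proof}[Proof of Theorem \ref{thm:HW}]
A heavy-Wigner tensor satisfies \eqref{eq:LK1}, because its entries are centered and $h(t)+|\tau(t)-t|\leq Kt^2$. For any sequence of proper $e_N$, the measures $N^{p-1}t^2\P(T_{e_N}\in\dd t)$ have moments converging to $(M_{k+2})_{k\geq0}$. They are relatively compact and, by uniform integrability, their limit points have these moments. So a solution $\rho$ exists. If it is unique, all these sequences converge to $\rho$. Since $d_N\sim N^{p-1}/q!$, condition \eqref{eq:LK2} holds with $\Lambda_\rho$, and Theorem \ref{thm:main} gives the first point.

Given any solution $\rho$, take i.i.d.\ entries distributed as the centered Lévy process with parameter $\Lambda_\rho$ at time $1/d_N$. Their cumulant of order $k\geq2$ is $M_k/(q!\,d_N)$, so $N^{p-1}\E T_e^k\to M_k$. This is a heavy-Wigner tensor with the given parameters, and its limit is $\nu_{\Lambda_\rho}$. By Corollary \ref{cor:moment} and Theorem \ref{thm:inj}(a), different solutions give different limits. Using one solution for even $N$ and another for odd $N$, we obtain a tensor for which $\mu_{A_N}$ does not converge.
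\end{proof}

\begin{remark}
The first case holds under Carleman's condition $\sum_kM_{2k}^{-1/(2k)}=\infty$. It thus covers sparse hypergraphs with Gaussian or exponential weights, after centering. Log-normal weights give $M_k$ proportional to $e^{k^2/2}$. One solution $\rho$ is then a multiple of a log-normal law, which is indeterminate, so the second case occurs.
\end{remark}

\section{Application 2: Lévy tensor}\label{sec:levy}

Let $x$ be a real random variable such that $\P(|x|>u)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and $\P(x>u)/\P(|x|>u)\to\theta\in[0,1]$. Choose $a_n$ such that $n\P(|x|>a_n)\to1$. The Lévy tensor of \cite[Section 5]{BI} has i.i.d.\ entries distributed as $x/a_{N^{p-1}}$. Put
\[
\Pi(\dd t)=\frac\alpha{q!}\big(\theta\mathbf 1_{t>0}+(1-\theta)\mathbf 1_{t<0}\big)\frac{\dd t}{|t|^{1+\alpha}}.
\]
Bonnin and Imbert study truncations of this tensor, and compare their expected spectral measures with the untruncated one by a rank estimate. In \cite[Remark 5.1]{BI}, they conjecture local convergence to the $p$-PWIT and ask how to dispense with the truncation.

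\begin{theorem}\label{thm:levy}
Let $T$ be this Lévy tensor, and let $\cA$ be the operator of the hypertree associated with $(\Pi,\delta_1)$.
\begin{enumerate}
\item For every $\delta>0$, the weighted hypergraph of the proper $e$ with $|T_e|>\delta$ converges locally to the hypertree with intensity $\mathbf 1_{|t|>\delta}\Pi$.
\item Almost surely, $\mu_{A_N}$ converges weakly to $\nu=\E\mu_\cA$.
\item As $s\to\infty$,
\[
s^\alpha\nu((s,\infty))\to\frac{\theta q^\alpha+(1-\theta)q}{p!},\qquad s^\alpha\nu((-\infty,-s))\to\frac{(1-\theta)q^\alpha+\theta q}{p!}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first point follows from regular variation and Lemma \ref{lem:local}, applied to $T_e\mathbf 1_{|T_e|>\delta}$. The stable limit theorem gives $(S_\Lambda)$ with $\Lambda=h\,\Pi$, so the second point follows from Theorem \ref{thm:iff} and \eqref{eq:limit}.

Let $\nu_s$ be the image of $\nu$ under $x\mapsto x/s$. By the homogeneity of $\Pi$, we have $\nu_s=\nu_{s^{-\alpha}\Lambda}$. Define $\widetilde\Pi$ by
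\[
\int f\,\dd\widetilde\Pi=\frac1p\int\big(f(qt)+qf(-t)\big)\Pi(\dd t).
\]
The functions $h$ and $x\mapsto h(x)/(z-x)$, for nonreal $z\neq\pm i$, belong to $\cR$. For each of them, Lemma \ref{lem:lin} gives
\[
s^\alpha\int f\dd\nu_s=\int f\dd\widetilde\Pi+O(s^{-\alpha/2}).
\]
Thus the masses and the Stieltjes transforms of the finite measures $s^\alpha h\,\nu_s$ converge to those of $h\,\widetilde\Pi$, and these measures converge weakly. The limit has no atoms, so we may integrate $\mathbf 1_{x>1}/h(x)$ and $\mathbf 1_{x<-1}/h(x)$. This gives the third point.
\end{proof}

\begin{remark}\label{rem:open}
For $\alpha=1$, the two tail constants do not depend on $\theta$. Indeed, the linear term in Lemma \ref{lem:lin} vanishes on the signed measure $\operatorname{sgn}(t)(1+t^2)^{-1}\dd t$. This measure has no first moment and charges both half-lines, which explains the two hypotheses in Theorem \ref{thm:inj}. Whether $\Lambda\mapsto\nu_\Lambda$ is injective on all finite measures remains open.
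\end{remark}

\end{document}
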